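# Sharp Regularization Thresholds for Robust Duality in Data Classification under Finite Scenario Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust strong duality for support vector machines is known to hold when each data point ranges over the convex hull of its scenarios. We determine how much regularization is needed when the convex hull is not taken. We study the linear machine with hinge loss in $\mathbb R^n$, $n\ge2$, whose data points are perturbed by a common compact set $V=-V$ with support function $\sigma_V$. We first characterize the convex regularizers that give robust strong duality on all samples. The regularizer $(n-1)\sigma_V$ always does so. When $V$ is finite and in general position, we show that every regularizer that does so is at least $(n-1)\sigma_V$ along some ray.

Our main result concerns the case where $V$ is the set of integer points of a signed permutohedron with integer vertices. Among the regularizers that restore duality and are invariant under signed permutations there is then a pointwise least one, and it is an explicit sorted $\ell_1$ norm. This norm also bounds from below the symmetrization of every other regularizer that restores duality. When at most $k<n$ features of each point can be changed by $\pm1$, the norm is
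$$\sum_{c=1}^{n-1}\frac{\|x\|_{(c)}}{1+|c-k|},$$
where $\|x\|_{(c)}$ is the sum of the $c$ largest absolute entries of $x$. The lower bounds hold even if duality is required only for balanced samples of one fixed size.

**Key words.** Robust optimization, optimistic dual, support vector machines, finite scenario sets, Minkowski sums, sorted $\ell_1$ norms.

**AMS subject classification.** 90C46, 90C25, 52A20, 52C17

## 1 Introduction

Robust duality asserts that the worst-case value of an uncertain problem is certified by the dual problem of a single realization of the data [3]. The usual way to obtain it is to assume that the uncertainty sets are convex. Many kinds of uncertainty are discrete, however: a few features are corrupted, or a few counts are wrong. In a linear model, passing to the convex hull leaves the robust problem unchanged, but the realization that certifies its value may then be one that cannot occur. This paper asks how far robust duality for data classification extends without that step.

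Let $w_1,\dots,w_m\in\{-1,1\}$ be labels, and let the $i$th data point range over a nonempty compact set $\mathcal V_i\subseteq\mathbb R^n$. A **regularizer** is a convex function $\phi:\mathbb R^n\to\mathbb R$ that is bounded below and normalized by $\phi(0)=0$. The **robust counterpart** of the support vector machine with hinge loss has the value
$$p=\inf_{x\in\mathbb R^n,\ \alpha\in\mathbb R}\Big\{\phi(x)+\sum_{i=1}^m\max_{v_i\in\mathcal V_i}\big[1-w_i(\langle x,v_i\rangle-\alpha)\big]_+\Big\}.$$
The **optimistic counterpart** of its dual has the value
$$d=\max_{v_i\in\mathcal V_i}\ \max_{\lambda\in\Lambda}\Big\{\sum_{i=1}^m\lambda_i-\phi^*\Big(\sum_{i=1}^m\lambda_iw_iv_i\Big)\Big\},\qquad \Lambda=\Big\{\lambda\in[0,1]^m:\sum_i\lambda_iw_i=0\Big\}.\tag{1.1}$$
**Robust strong duality** means that $p=d$. Equivalently, the ordinary support vector machine on some admissible data set has the robust optimal value.

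Li, Jeyakumar and Lee [9, Theorem 6.1] established this equality for every regularizer when the $\mathcal V_i$ are polytopes. Their robust Fenchel theorem [9, Theorem 5.1] suggests that more is true. It asks only that a *sum* of two sets be closed and convex, and one of the two summands comes from the regularizer. A suitable regularizer may therefore compensate for nonconvex uncertainty.

To make this precise, fix a nonempty compact set $V=-V$.

- A regularizer is **exact** for $V$ if $p=d$ for all sample sizes, all labels and all sets $\mathcal V_i=\bar v_i+t_iV$ with $\bar v_i\in\mathbb R^n$ and $t_i\in[0,1]$.
- For an even $m\ge2$, it is **$m$-exact** for $V$ if $p=d$ whenever there are $m/2$ points in each class and $\mathcal V_i=\bar v_i+V$ for all $i$.

Our constructions are exact, while our lower bounds assume only $m$-exactness for a single $m$.

We first show that $\phi$ is exact if and only if
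$$\operatorname{epi}\phi^*+(V\times\{0\})\ \text{ is convex.}\tag{1.2}$$
For $n\ge2$, known results in convex geometry then make $(n-1)\sigma_V$ exact. We prove that, for every finite $V$ in general position, **no choice of regularizer and no sample size improves the factor $n-1$** (Theorem 4.1).

That bound concerns the worst direction. Our main result, Theorem 5.1, gives the optimum in all directions at once for the sets
$$V_a=\{z\in\mathbb Z^n:\ \|z\|_{(c)}\le a_1+\dots+a_c,\ c=1,\dots,n\},\tag{1.3}$$
where $a_1\ge\dots\ge a_n\ge0$ are integers. Put $B=\{k\le n-1:a_k>a_{k+1}\}$. Put $\gamma=\frac12$ if $a_n>0$, and $\gamma=0$ otherwise. We prove that
$$\Phi_a(x)=\sum_{c=1}^{n-1}\frac{\|x\|_{(c)}}{1+\operatorname{dist}(c,B)}+\gamma\|x\|_1\tag{1.4}$$
is exact for $V_a$, where the sum is zero if $B=\emptyset$. We also prove that the average of any $m$-exact regularizer over the signed permutations is at least $\Phi_a$ everywhere.

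For example, if one feature of each point can be corrupted, the best multiple of $\sigma_V$ has $\ell_1$-Lipschitz constant $n-1$. The optimum over all regularizers is $1+\frac12+\dots+\frac1{n-1}$. The $L^1$, $L^2$ and mixed penalties listed in [9] fail for every choice of their weights.

For general characterizations of robust duality, see [5, 19]. Duality and equilibria for classifiers under convex uncertainty are studied in [2, 13]. A different link between robustness and regularization, which identifies two primal problems, is given in [18].

The closest earlier work is geometric. The Shapley–Folkman–Starr theorem gives approximate convexity of Minkowski sums [6, 17]. Schneider [14] showed that $A+n\operatorname{co}A$ is convex for every compact $A\subseteq\mathbb R^n$, and that the factor $n$ is needed for the vertex set of a simplex. Artstein-Avidan, Falah and Slomka [1] study Schneider's index for vertex sets, and their Remark 5.2 gives the factor $n-1$ for symmetric polytopes. Haase and Hofmann [7] give a sufficient edge-length condition for a related property of pairs of rational polytopes. Meyer [11] studies convexification by large dilates of a given convex set. Here we minimize over *all* convex summands. To our knowledge, the resulting lower bounds and the extremal function (1.4) are new. Sorted $\ell_1$ norms themselves are familiar in statistics [4].

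Section 2 collects notation and two standard lemmas. Section 3 characterizes exactness. Section 4 proves the bound $n-1$, and Section 5 proves the optimality of (1.4). Section 6 applies it to sparse corruption of features. The appendix contains the convexity criterion used in the construction.

## 2 Preliminaries

Throughout, $n\ge2$. We use the notation of convex analysis from [12, 15]. For a nonempty compact set $A\subseteq\mathbb R^n$, write
$$\sigma_A(x)=\max_{z\in A}\langle x,z\rangle,\qquad A(x)=\{z\in A:\langle x,z\rangle=\sigma_A(x)\}.$$
Thus $A(0)=A$ and $(A+A')(x)=A(x)+A'(x)$. The directional derivative of $\sigma_A$ is $\sigma_A'(x;y)=\sigma_{A(x)}(y)$. The sum of $m$ copies of $A$ is denoted by $A^{[m]}$, while $mA$ is a dilate. For real-valued convex functions,
$$\operatorname{epi}(f_1+f_2)^*=\operatorname{epi}f_1^*+\operatorname{epi}f_2^*.\tag{2.1}$$

We write $\mathbf 1_S$ for the indicator vector of $S\subseteq\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathcal G$ for the group of signed permutation matrices. A vector is **sorted** if its entries are nonnegative and nonincreasing.

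For a sorted vector $a$, the signed permutohedron $\Pi(a)$ is the convex hull of $\mathcal Ga$. Its support function is $\mathcal G$-invariant and equals $\langle a,x\rangle$ at each sorted $x$. Comparing support functions, with summation by parts, gives
$$\Pi(a)=\{z:\|z\|_{(c)}\le a_1+\dots+a_c\ \text{for all }c\},\qquad \Pi(a+b)=\Pi(a)+\Pi(b)\tag{2.2}$$
for sorted $a,b$.

The maximum in (1.1) is finite and attained. Indeed, its objective is upper semicontinuous on a compact set, is at most $m$, and is finite at $\lambda=0$.

**Lemma 2.1.** *(cf. [9, Theorem 6.1]) The value $p$ is given by (1.1) with each $\mathcal V_i$ replaced by $\operatorname{co}\mathcal V_i$. In particular, $p\ge d$.*

*Proof.* The set
$$D=\Big\{\sum_i\lambda_i(1,w_iv_i,w_i):\lambda\in[0,1]^m,\ v_i\in\operatorname{co}\mathcal V_i\Big\}$$
is a sum of compact convex sets, and
$$p=\inf_{x,\alpha}\ \max_{(t,z,r)\in D}\{\phi(x)+t-\langle x,z\rangle+\alpha r\}.$$
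The function in braces is continuous, convex in $(x,\alpha)$ and affine on $D$. By the minimax theorem [16], the two operations can be interchanged. The infimum over $(x,\alpha)$ is $t-\phi^*(z)$ if $r=0$, and $-\infty$ otherwise. □

If $C$ is convex, then $\operatorname{co}(C+A)=C+\operatorname{co}A$. Hence $C+A$ is convex precisely when it equals $C+\operatorname{co}A$.

**Lemma 2.2.** *(cf. [7, Corollary 16]) Suppose that $C$ and $C+A_1,\dots,C+A_r$ are convex, and let $t_i\in[0,1]$. Then*
$$C+\sum_it_iA_i=C+\sum_it_i\operatorname{co}A_i.$$

*Proof.* The set $C+t_iA_i=(1-t_i)C+t_i(C+A_i)$ is convex, so it equals $C+t_i\operatorname{co}A_i$. Replace the summands one at a time. □

## 3 Robust Duality under Nonconvex Uncertainty

In this section $V=-V$ is nonempty and compact, and $P=\operatorname{co}V$. Condition (1.2) is the condition of [9, Theorem 5.1] for $\phi$ and the linear functions $\langle u,\cdot\rangle$, $u\in V$. We show that it characterizes duality for the classification problem.

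**Theorem 3.1.** *For a regularizer $\phi$, the following statements are equivalent:*

(1) *$\phi$ is exact for $V$.*

(2) *$\operatorname{epi}\phi^*+(V\times\{0\})$ is convex.*

*In particular, if $K$ is compact and convex and $0\in K$, then $\sigma_K$ is exact for $V$ if and only if $K+V$ is convex.*

*Proof.* Put $E=\operatorname{epi}\phi^*$.

[(2) ⇒ (1)] Let $\lambda$ and $v_i\in\bar v_i+t_iP$ attain the maximum in Lemma 2.1. Put $z=\sum_i\lambda_iw_iv_i$ and $z_0=\sum_i\lambda_iw_i\bar v_i$. By symmetry and Lemma 2.2,
$$(z_0,\phi^*(z))\in E+\sum_i\lambda_it_i(P\times\{0\})=E+\sum_i\lambda_it_i(V\times\{0\}).$$
As $V=-V$, there are $u_i\in V$ with $\phi^*(z_0+\sum_i\lambda_iw_it_iu_i)\le\phi^*(z)$. The admissible data $\bar v_i+t_iu_i$ show that $d\ge p$.

[(1) ⇒ (2)] Let $F=(\phi+\sigma_V)^*$. By (2.1), $\operatorname{epi}F=E+(P\times\{0\})$. Take $z\in\operatorname{ri}\operatorname{dom}F$ and $x\in\partial F(z)$, so that
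$$F(z)=\langle x,z\rangle-\phi(x)-\sigma_V(x).$$
Choose a positive integer $N>\langle x,z\rangle$, and form a sample of size $2N$. One positive point ranges over $z/N+V$, the other $N-1$ positive points equal $z/N$, and the $N$ negative points equal $0$. Lemma 2.1 with all $\lambda_i=1$ gives $p\ge2N-F(z)$.

The numbers $r_i=\max_{v\in\mathcal V_i}(1-w_i\langle x,v\rangle)$ are positive, and their sum is $2N-\langle x,z\rangle+\sigma_V(x)$. Let $(\lambda,v)$ attain (1.1). By the Fenchel–Young inequality,
$$2N-F(z)\le p=d\le\phi(x)+\sum_i\lambda_ir_i\le\phi(x)+\sum_ir_i=2N-F(z).$$
So all $\lambda_i$ equal $1$, and $\phi^*(z+u)=F(z)$ for some $u\in V$.

It follows that $E+(V\times\{0\})$ contains the part of $\operatorname{epi}F$ lying over $\operatorname{ri}\operatorname{dom}F$. That part is dense in $\operatorname{epi}F$. Since $E+(V\times\{0\})$ is a closed subset of $\operatorname{epi}F$, the two sets coincide, and (2) follows.

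The last assertion follows from $\operatorname{epi}\sigma_K^*=K\times[0,\infty)$. □

By (2.1), adding any regularizer to an exact one preserves exactness. It is therefore natural to look for the smallest exact regularizers. All our lower bounds start from the next observation.

**Proposition 3.1.** *Let $\phi$ be $m$-exact for $V$, and let $K=\partial\phi(0)$. Then $\phi\ge\sigma_K$, and $K(x)+V(x)^{[m]}$ is convex for every $x\in\mathbb R^n$.*

*Proof.* The first assertion is the subgradient inequality. For the second, take $z\in K+mP$ and consider the balanced sample $\mathcal V_i=w_iz/m+V$.

We have $\phi^*\ge0$, with equality exactly on $K$. So the objective in (1.1) is at most $m$, with equality exactly when all $\lambda_i=1$ and $\sum_iw_iv_i\in K$. Since $z+mP$ meets $K$, Lemma 2.1 gives $p=m$. Hence $d=m$, and $z+V^{[m]}$ meets $K$.

This proves that $K+V^{[m]}=K+mP$. The maximizers of $\langle x,\cdot\rangle$ on this convex set form the set $K(x)+V(x)^{[m]}$, which is therefore convex. □

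**Remark 3.1.** The zero classifier is optimal in the samples just used. For coercive $\phi$, our lower bounds remain valid if duality is required only on balanced samples where the zero classifier is not optimal, that is, where $p<m$.

Indeed, we shall use Proposition 3.1 only for $x\ne0$. For $z\in K(x)+mP(x)$ and $\varepsilon>0$, the point $z+\varepsilon x$ lies outside $K+mP$, so its sample has $p<m$. The infimum defining $p$ may be restricted to the bounded set $\{\phi\le m\}$, so $p\to m$ as $\varepsilon\to0$. Since $d$ is upper semicontinuous in the data, $d=m$ at $z$. Thus $z\in K(x)+V(x)^{[m]}$.

The next example shows that the shape of the regularizer matters: a smaller penalty can close a gap left by a larger one.

**Example 3.1.** Let $V=\{0,\pm e_1,\pm e_2\}\subseteq\mathbb R^2$. Take a positive point in $(4,3)+V$ and a negative point in $V$. Their difference ranges over $(4,3)+\{z\in\mathbb Z^2:\|z\|_1\le2\}$.

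For $\phi=\|\cdot\|_1$, the dual maximizes $2\lambda$ subject to $\lambda\|v_1-v_2\|_\infty\le1$ and $\lambda\in[0,1]$. The least value of $\|v_1-v_2\|_\infty$ is $3$ over the scenarios and $5/2$ over their convex hulls. So $d=2/3<4/5=p$.

For $\phi=\|\cdot\|_\infty$, the relevant quantity is $\|v_1-v_2\|_1$. Its least value is $5$ in both cases, so $p=d=2/5$.

## 4 A Sharp Lower Bound for Finite Scenario Sets

The idea of this section is that duality forces faces of $\partial\phi(0)$ to cover space by lattice translates. This conclusion no longer involves the sample size.

**Lemma 4.1.** *Let $K,V\subseteq\mathbb R^n$ be nonempty and compact, and suppose that $K$ and $K(x)+V(x)^{[m]}$ are convex. Let $T$ be a linear map from $\mathbb R^n$ to a Euclidean space $L$, and let $\Gamma$ be a lattice of full rank in $L$. Suppose that $W=T(V(x))$ affinely spans $L$ and that $W-W\subseteq\Gamma$. Then $T(K(x))+\Gamma=L$.*

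*Proof.* Put $G=T(K(x))$ and fix $z_0\in W$. The set $G+W^{[m]}$ is convex. For every positive multiple $M$ of $m$, Lemma 2.2 gives
$$G+M\operatorname{co}W=G+W^{[M]}\subseteq G+\Gamma+Mz_0.$$
So $G+\Gamma$ contains arbitrarily large balls of $L$. Being invariant under $\Gamma$, it equals $L$. □

For an index set $S$, let $L_S=\{z\in\mathbb R^S:\sum_iz_i=0\}$ and $\Gamma_S=L_S\cap\mathbb Z^S$. The next lemma restates the classical lower bound for the covering radius of the standard simplex.

**Lemma 4.2.** *(cf. [8]) Let $|S|=s\ge2$, and let $G\subseteq L_S$ be compact with $G+\Gamma_S=L_S$. Then*
$$\sum_{i\in S}\max_{z\in G}(-z_i)\ge s-1\qquad\text{and}\qquad\sum_{i\in S}\max_{z\in G}z_i\ge s-1.$$

*Proof.* Let $\mu_i=\min_{z\in G}z_i$ and $\tau=-\sum_i\mu_i\ge0$. The points of $G-\mu$ are nonnegative and have coordinate sum $\tau$. Their translates by $\Gamma_S$ cover the hyperplane $\sum_iz_i=\tau$. Hence the fractional parts of the coordinates of any point of this hyperplane sum to at most $\tau$.

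If $\tau<s-1$, the point $\frac{\tau+1}{s}\mathbf 1_S-e_j$, with $j\in S$, lies in the hyperplane and its fractional parts sum to $\tau+1$. This is a contradiction, so the first inequality holds. The second follows by applying the first to $-G$. □

A finite set $V=-V$ is in **general position** if $P=\operatorname{co}V$ has dimension $n$ and each facet of $P$ contains exactly $n$ points of $V$. This holds for $V=\{\pm u_1,\dots,\pm u_q\}$ with $q\ge n$ and generic $u_j$. Indeed, no facet contains both $u_j$ and $-u_j$, and generically any $n+1$ of the points with distinct indices are affinely independent.

**Theorem 4.1.** *Let $V=-V$ be a nonempty compact subset of $\mathbb R^n$, $n\ge2$, and let $P=\operatorname{co}V$.*

(1) *The regularizer $(n-1)\sigma_V$ is exact for $V$.*

(2) *Suppose that $V$ is finite and in general position, and that $\phi$ is $m$-exact for $V$ for some even $m\ge2$. Then $P$ has a facet normal $\nu$ such that*
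$$\phi(t\nu)\ge(n-1)\,\sigma_V(t\nu)\quad\text{for all }t\ge0.$$
*Moreover,*
$$\operatorname{vol}(\partial\phi(0))^{1/n}\ge\frac ne\operatorname{vol}(P)^{1/n}.$$

*Proof.* (1) We follow the argument of [14] and [1, Section 5] to show that $nP\subseteq(n-1)P+V$. We may assume that $V\ne\{0\}$.

Each point of $nP$ lies on a segment $[0,nz]$ with $z$ in the relative boundary of $P$. By Carathéodory's theorem in a supporting hyperplane, $z$ is a convex combination of at most $n$ points of $V$. One of them, $v$, has weight at least $1/n$, so $nz\in v+(n-1)P$. This convex set also contains $0$, because $-v\in P\subseteq(n-1)P$. It therefore contains the segment. Thus $(n-1)P+V=nP$, and Theorem 3.1 applies.

(2) Let $K=\partial\phi(0)$. Normalize the outer facet normals of $P$ by $\sigma_V(\nu)=1$, and choose one that maximizes $\rho=\sigma_K(\nu)$. The normals come in opposite pairs, so $\rho\ge0$. We have $K\subseteq\rho P$, and hence $K(\nu)\subseteq\rho P(\nu)$.

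The $n$ points of $V(\nu)$ form a basis of $\mathbb R^n$. Let $Tz$ be the coordinate vector of $z$ in this basis, with the mean of the coordinates subtracted from each entry. Then $T(V(\nu))=\{e_i-\mathbf 1/n:1\le i\le n\}$. By Proposition 3.1 and Lemma 4.1, the set $G=T(K(\nu))$ satisfies the hypothesis of Lemma 4.2 with $S=\{1,\dots,n\}$.

Points of $\rho P(\nu)$ have nonnegative coordinates with sum $\rho$. So every entry of every point of $G$ is at least $-\rho/n$, and Lemma 4.2 gives $\rho\ge n-1$. The first assertion now follows from $\phi\ge\sigma_K$.

For the volume bound, let $\nu$ run over the outer *unit* facet normals of $P$. The differences of the points of $V(\nu)$ generate a lattice in $\nu^\perp$ of determinant $(n-1)!\operatorname{vol}_{n-1}P(\nu)$. Apply Lemma 4.1 with the orthogonal projection onto $\nu^\perp$. A set whose lattice translates cover the space has volume at least the determinant, so
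$$\operatorname{vol}_{n-1}K(\nu)\ge(n-1)!\operatorname{vol}_{n-1}P(\nu).$$
In particular, $K$ has nonparallel faces of dimension $n-1$, and so has an interior point. Translate $K$ so that this point is $0$. The pyramids with apex $0$ over the faces $K(\nu)$ have disjoint interiors. Therefore
$$\operatorname{vol}K\ge(n-1)!\cdot\frac1n\sum_\nu\sigma_K(\nu)\operatorname{vol}_{n-1}P(\nu)\ge(n-1)!\,(\operatorname{vol}K)^{1/n}(\operatorname{vol}P)^{(n-1)/n}.$$
The last step is Minkowski's first inequality [15, Theorem 7.2.1]. The conclusion follows from $(n-1)!\ge(n/e)^{n-1}$. □

The sharp constant is thus the same in every normed space of dimension $n$.

**Corollary 4.1.** *Let $\mathbb B$ be the unit ball of a norm on $\mathbb R^n$, $n\ge2$, and measure Lipschitz constants with respect to the dual norm. Every nonempty compact $V=-V\subseteq\mathbb B$ has an exact regularizer with Lipschitz constant at most $n-1$. For each $\varepsilon\in(0,1)$ there is a finite $V=-V\subseteq\mathbb B$ for which every $m$-exact regularizer, for any even $m\ge2$, has Lipschitz constant at least $(1-\varepsilon)(n-1)$.*

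*Proof.* The dual norm is $\sigma_{\mathbb B}$, so the first statement follows from Theorem 4.1(1). For the second, choose $V\subseteq\mathbb B$ in general position with $(1-\varepsilon)\mathbb B\subseteq\operatorname{co}V$, and apply Theorem 4.1(2). □

## 5 The Least Invariant Regularizer for Integer Uncertainty

Fix a sorted vector $a\in\mathbb Z^n$, and let $V_a$, $B$, $\gamma$ and $\Phi_a$ be as in (1.3) and (1.4). By (2.2), $V_a=\Pi(a)\cap\mathbb Z^n$ and $\operatorname{co}V_a=\Pi(a)$. Define
$$\theta_c=\frac1{1+\operatorname{dist}(c,B)}\quad(1\le c\le n-1),\qquad\omega_j=\gamma+\sum_{c=j}^{n-1}\theta_c\quad(1\le j\le n),$$
with $\theta_c=0$ if $B=\emptyset$. Then $\Phi_a=\sigma_{\Pi(\omega)}$, and $\Phi_a(x)=\langle\omega,x\rangle$ for sorted $x$.

**Theorem 5.1.** *Let $n\ge2$, and let $a\in\mathbb Z^n$ be sorted.*

(1) *The regularizer $\Phi_a$ is exact for $V_a$.*

(2) *If a regularizer $\phi$ is $m$-exact for $V_a$ for some even $m\ge2$, then*
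$$\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\phi(gx)\ge\Phi_a(x)\qquad\text{for all }x\in\mathbb R^n.$$

*In particular, $\Phi_a$ is the pointwise least $\mathcal G$-invariant regularizer that is exact, or $m$-exact, for $V_a$.*

*Proof.* (1) Let $K=\Pi(\omega)$. For $1\le k\le n$, let $E_k$ be the set of vectors in $\{0,\pm1\}^n$ with at most $k$ nonzero entries. Its convex hull is $P_k=\Pi(\mathbf 1_{\{1,\dots,k\}})$.

If $k\in B$, then $\omega_c-\omega_{c+1}\ge1/(1+|c-k|)$ for all $c\le n-1$. Proposition A.2 in the appendix gives $K+E_k=K+P_k$. If $a_n>0$, then $K=\Pi(\omega-\frac12\mathbf 1)+[-\frac12,\frac12]^n$, and so $K+E_n=K+P_n$ as well.

Put $\mu_k=a_k-a_{k+1}$, with $a_{n+1}=0$. By (2.2), $\Pi(a)=\sum_k\mu_kP_k$. Hence $V_a$ contains the set of integer vectors $\sum_{\mu_k>0}E_k^{[\mu_k]}$. Lemma 2.2 now gives $K+V_a\supseteq K+\Pi(a)$. So $K+V_a$ is convex, and Theorem 3.1 applies.

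(2) Now let $K=\partial\phi(0)$ and $V=V_a$, and put
$$h=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\sigma_{gK}.$$
This function is sublinear and $\mathcal G$-invariant. Since $\phi\ge\sigma_K$, it suffices to prove that $h\ge\Phi_a$. Since $V$ is $\mathcal G$-invariant, the convexity assertion of Proposition 3.1 holds for every $gK$.

We show that $h$ has kinks of a definite size where certain coordinates are tied. We then use these kinks to show that averaging suitable coordinates cannot increase $h-\Phi_a$.

[**Kinks at ties**]. Let $x$ be sorted and let $k\in B$. Suppose that $x_k=x_{k+1}>0$. Put
$$S=\{i:x_i=x_k\},\qquad s=|S|,\qquad y_i=e_i-\mathbf 1_S/s\quad(i\in S).$$
We claim that
$$h'(x;y_i)\ge\frac{s-1}s\quad\text{and}\quad h'(x;-y_i)\ge\frac{s-1}s\qquad(i\in S).\tag{5.1}$$

Define $T:\mathbb R^n\to L_S$ by $Tz=(\langle y_i,z\rangle)_{i\in S}$. For small $|t|$, the vector $x+t\mathbf 1_S$ is sorted. So each $v\in V(x)$ satisfies $\langle v-a,x+t\mathbf 1_S\rangle\le0$, with equality at $t=0$. Thus $\langle v,\mathbf 1_S\rangle=\langle a,\mathbf 1_S\rangle$. For $v,v'\in V(x)$, it follows that $T(v-v')$ is the restriction of $v-v'$ to $S$, which belongs to $\Gamma_S$.

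The set $V(x)$ contains $a$ and is invariant under permutations of $S$. Since $a_k>a_{k+1}$, its differences include a nonzero multiple of $e_i-e_j$ for all distinct $i,j\in S$. So $T(V(x))$ affinely spans $L_S$.

Lemmas 4.1 and 4.2 now give, for each $g\in\mathcal G$ and either fixed sign,
$$\sum_{i\in S}\sigma_{gK}'(x;\pm y_i)\ge s-1.$$
Averaging over $g$ gives the same inequality for $h$. By invariance, the $s$ terms for $h$ are equal. This proves (5.1).

[**A minimum principle**]. Let $D$ be the compact set of sorted vectors with coordinate sum $n$. We claim that $h-\Phi_a$ attains its minimum over $D$ at $\mathbf 1$.

If $B=\emptyset$, then $\Phi_a$ is constant on $D$, and the claim follows from the convexity and permutation invariance of $h$.

Let $B\ne\emptyset$. Among the minimizers choose $x$ of least Euclidean norm, and suppose that $x\ne\mathbf 1$. Among the pairs $(c,k)$ with $x_c>x_{c+1}$ and $k\in B$, choose one with $|c-k|$ least. Put $\delta=x_c-x_{c+1}$. By minimality and the triangle inequality,
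$$\theta_j=\frac1{1+|j-k|}\quad\text{for all }j\text{ between }k\text{ and }c\text{ inclusive}.\tag{5.2}$$

*Case $k\le c$.* Minimality gives $x_k=\dots=x_c>x_{c+1}$. Put $S=\{k,\dots,c+1\}$, $s=|S|$ and $y=\mathbf 1_S/s-e_{c+1}$. By (5.2),
$$\langle\omega,y\rangle=\frac1s\sum_{i=k}^c(\omega_i-\omega_{c+1})=\frac1s\sum_{j=k}^c(j-k+1)\theta_j=\frac{s-1}s.$$

*Case $c<k$.* Minimality gives $x_c>x_{c+1}=\dots=x_{k+1}$. Put $S=\{c,\dots,k+1\}$, $s=|S|$ and $y=e_c-\mathbf 1_S/s$. By (5.2),
$$\langle\omega,y\rangle=\frac1s\sum_{i=c+1}^{k+1}(\omega_c-\omega_i)=\frac1s\sum_{j=c}^k(k-j+1)\theta_j=\frac{s-1}s.$$

In both cases, $\tilde x=x-\delta y$ is obtained from $x$ by replacing the entries in $S$ with their mean. This mean lies strictly between $x_{c+1}$ and $x_c$. So it is positive and differs from every entry outside $S$, and $\tilde x\in D$. Since $k,k+1\in S$, we may apply (5.1) at $\tilde x$:
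$$h(x)-h(\tilde x)\ge\delta\,h'(\tilde x;y)\ge\delta\,\frac{s-1}s=\Phi_a(x)-\Phi_a(\tilde x).$$
Thus $\tilde x$ is also a minimizer. But $\|\tilde x\|_2<\|x\|_2$, a contradiction. The claim follows.

[**The value of the minimum**]. Put $\eta=(h(\mathbf 1)-\Phi_a(\mathbf 1))/n$. By homogeneity and invariance, the minimum principle gives
$$h(x)\ge\Phi_a(x)+\eta\|x\|_1\quad\text{for all }x,\ \text{with equality at }x=\mathbf 1.\tag{5.3}$$
It remains to show that $\eta\ge0$. The function $q(t)=h(1,\dots,1,t)$ is convex and even. By (5.3),
$$q'_+(0)\le q(1)-q(0)\le\omega_n+\eta=\gamma+\eta.$$
So it suffices to show that $q_+'(0)\ge\gamma$. If $a_n=0$, this holds because $q$ is convex and even.

Let $a_n>0$, and put $x^0=(1,\dots,1,0)$. The last coordinates of the points of $V(x^0)$ are integers, and they include $\pm a_n$. Apply Lemma 4.1 with $Tz=z_n$ and $\Gamma=\mathbb Z$. It shows that the projection of $(gK)(x^0)$ to the last coordinate has length at least $1$. That is,
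$$\sigma_{gK}'(x^0;e_n)+\sigma_{gK}'(x^0;-e_n)\ge1.$$
Averaging over $g$ gives $2q'_+(0)\ge1$, as required. □

The theorem also determines the best Lipschitz constant among all regularizers, invariant or not.

**Corollary 5.1.** *Let $N$ be a $\mathcal G$-invariant norm with dual norm $N_*$. The least Lipschitz constant with respect to $N$ of an exact regularizer for $V_a$ is $N_*(\omega)$. The same holds for $m$-exact regularizers, for each even $m\ge2$.*

*Proof.* If $\phi$ is $m$-exact and $L$-Lipschitz, then $\phi(gx)\le LN(x)$ for all $g\in\mathcal G$. Theorem 5.1 gives $\langle\omega,x\rangle\le\Phi_a(x)\le LN(x)$ for all $x$, so $L\ge N_*(\omega)$. The Lipschitz constant of $\Phi_a$ is $\max_{z\in\Pi(\omega)}N_*(z)=N_*(\omega)$. □

**Remark 5.1.** The averaging in Theorem 5.1(2) cannot be omitted. Let $n=3$, $a=e_1$ and $K=\{z:\|z\|_1\le2,\ |z_3|\le1\}$. A point $z\ge0$ of $K+\Pi(a)$ satisfies $\|z\|_1\le3$ and $z_3\le2$. Subtract $e_3$ if $z_3\ge1$, and otherwise subtract $e_j$ for a largest entry $z_j$. The result lies in $K$. By sign symmetry, $K+V_a$ is convex, so $\sigma_K$ is exact. However, $\sigma_K(e_3)=1<\frac32=\Phi_a(e_3)$.

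## 6 Data Classification with Sparsely Corrupted Features

We now suppose that at most $k$ features of each data point are corrupted, where $1\le k\le n-1$. The two usual models are the finite set $E_k$ of sign vectors with at most $k$ nonzero entries, and
$$\widehat E_k=\{z\in[-1,1]^n:\ z\text{ has at most }k\text{ nonzero entries}\}.$$
Write $H_j=1+\frac12+\dots+\frac1j$.

**Theorem 6.1.** *Let $1\le k\le n-1$, let $V$ be $E_k$ or $\widehat E_k$, and let $m\ge2$ be even.*

(1) *The norm*
$$\Phi(x)=\sum_{c=1}^{n-1}\frac{\|x\|_{(c)}}{1+|c-k|}$$
*is exact for $V$, and the $\mathcal G$-average of every $m$-exact regularizer is at least $\Phi$.*

(2) *No penalty $\beta_1\|x\|_1+\beta_2\|x\|_2$ with $\beta_1,\beta_2\ge0$ is $m$-exact for $V$.*

(3) *Replace the total hinge loss by the average hinge loss, and let $L>0$. There is a regularizer that is $L$-Lipschitz for $\|\cdot\|_1$ and gives robust strong duality on all balanced samples $\mathcal V_i=\bar v_i+V$ of size $m$ if and only if*
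$$m\ge\frac{H_k+H_{n-k}-1}{L}.$$

*Proof.* (1) For $E_k$, this is Theorem 5.1 with $a=\mathbf 1_{\{1,\dots,k\}}$. The set $\widehat E_k$ lies between $E_k$ and $\operatorname{co}E_k$, so exactness carries over by Theorem 3.1. Since $a_n=0$, the proof of the lower bound uses $V(x)$ only for sorted $x$ with $x_k>0$. For such $x$ we have $\widehat E_k(x)=E_k(x)$, so that proof also applies to $\widehat E_k$.

(2) Such a penalty is sublinear and invariant, so it equals its associated function $h$. It is differentiable at $\mathbf 1$, which is incompatible with (5.1) at $x=\mathbf 1$.

(3) Using the average loss with $\phi$ is equivalent to using the total loss with $m\phi$. By (1) and the proof of Corollary 5.1, the least $\ell_1$-Lipschitz constant of an $m$-exact regularizer is
$$\|\omega\|_\infty=\sum_{c=1}^{n-1}\frac1{1+|c-k|}=H_k+H_{n-k}-1.$$
The required regularizer exists precisely when $mL$ is at least this number. □

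For $k=1$, the set $E_1$ is in general position. By Theorem 4.1, the least exact multiple of $\sigma_V$ is $(n-1)\|x\|_\infty$. Corollary 5.1 gives the following comparison of Lipschitz constants.

| Norm on the classifier | Best multiple of $\sigma_V$ | Optimum over all exact regularizers |
|---|---|---|
| $\ell_\infty$ | $n-1$ | $n-1$ |
| $\ell_2$ | $n-1$ | $\sqrt{2(n-1)-H_{n-1}}$ |
| $\ell_1$ | $n-1$ | $H_{n-1}$ |

The middle entry uses $\|\omega\|_2^2=\sum_{c,c'=1}^{n-1}1/\max\{c,c'\}=2(n-1)-H_{n-1}$.

## Appendix: A Sufficient Condition for Convexity

Here we prove the convexity statement used in Theorem 5.1(1). The first proposition adapts the star-shapedness argument of [1, Lemma 5.1] to two polytopes that need not be homothetic.

**Proposition A.1.** *Let $K,P\subseteq\mathbb R^n$ be polytopes, and let $E$ be a finite set with $\operatorname{co}E=P$. Suppose that $K(x)$ contains a translate of $-P(x)$ for every $x\in\mathbb R^n$, including $x=0$. Then $K+E=K+P$.*

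*Proof.* We show by induction on the dimension that each face $Q=K(x)+P(x)$ of $K+P$ equals $K(x)+E(x)$. This is clear in dimension zero.

Otherwise, choose $z$ with $z-P(x)\subseteq K(x)$. Then $z\in K(x)+v$ for every $v\in E(x)$. Each point of $Q$ lies on a segment $[z,z']$ with $z'$ in a proper face $Q'=K(x')+P(x')$ of $Q$.

The inclusion $Q'\subseteq Q$ forces $K(x')\subseteq K(x)$ and $P(x')\subseteq P(x)$. By induction, $z'\in K(x)+v$ for some $v\in E(x)$. This convex set also contains $z$, and hence the whole segment. Taking $x=0$ completes the proof. □

**Proposition A.2.** *Let $1\le k\le n-1$, and let $\omega$ be a sorted vector with*
$$\omega_c-\omega_{c+1}\ge\frac1{1+|c-k|}\qquad(1\le c\le n-1).$$
*Then $\Pi(\omega)+E_k=\Pi(\omega)+P_k$.*

*Proof.* We verify the hypothesis of Proposition A.1 for $K=\Pi(\omega)$ and
$$P=P_k=\{z:\|z\|_\infty\le1,\ \|z\|_1\le k\}.$$
By invariance, we may assume that $x$ is sorted. If $x_k>x_{k+1}$, then $P(x)$ is a single point and there is nothing to prove.

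[**The case $x_k=0$**]. Let $r<k$ be the number of nonzero entries of $x$. The points of $P(x)$ have the form $(1,\dots,1,z')$, where $z'\in\mathbb R^{n-r}$, $\|z'\|_\infty\le1$ and $\|z'\|_1\le k-r$. Since $\omega_k\ge1$,
$$\|z'\|_{(c)}\le\min\{c,k-r\}\le\omega_{r+1}+\dots+\omega_{r+c}\qquad(1\le c\le n-r).$$
By (2.2), $-z'\in\Pi(\omega_{r+1},\dots,\omega_n)$. Hence $(\omega_1,\dots,\omega_r,-z')\in K(x)$. These points form a translate of $-P(x)$.

[**The case $x_k=x_{k+1}>0$**]. Write $S=\{i:x_i=x_k\}=\{r+1,\dots,q\}$, so that $r<k<q$. Put $s=q-r$ and $\ell=q-k$. The vertices of $P(x)$ equal $1$ before $S$ and $0$ after $S$. On $S$ they have $k-r$ ones and $\ell$ zeros. So $-P(x)$ is a translate of
$$\operatorname{co}\{\mathbf 1_J:J\subseteq S,\ |J|=\ell\}.\tag{A.1}$$

Let $M(i,j)$ be the mean of $\omega_i,\dots,\omega_j$. We first check that
$$M(r+1,c)-M(c+1,q)\ge1\qquad(r<c<q).\tag{A.2}$$
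If $c\ge k$, the left side is at least
$$M(k,c)-\omega_{c+1}=\frac1{c-k+1}\sum_{j=k}^c(j-k+1)(\omega_j-\omega_{j+1})\ge1.$$
If $c<k$, it is at least
$$\omega_c-M(c+1,k+1)=\frac1{k-c+1}\sum_{j=c}^k(k-j+1)(\omega_j-\omega_{j+1})\ge1.$$

Put $\bar\omega=M(r+1,q)$. For $1\le i\le s-1$, (A.2) gives
$$\sum_{j=r+1}^{r+i}(\omega_j-\bar\omega)=\frac{i(s-i)}s\big(M(r+1,r+i)-M(r+i+1,q)\big)\ge\frac{i(s-i)}s\ge\min\{i,\ell\}-\frac{i\ell}s.$$
Now compare, on $S$, the vector $(\bar\omega-\ell/s)\mathbf 1_S+\mathbf 1_J$ with $\omega$. They have the same sum. By the last display, for each $i$ the sum of the $i$ largest entries of the first is at most that of the second. By Rado's theorem on majorization [10], the first vector is a convex combination of permutations of the second.

The face $K(x)$ contains every vector obtained from $\omega$ by permuting the entries in $S$. It therefore contains a translate of (A.1), and hence of $-P(x)$. □
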